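# The Price of Dropout: Tight Oracle Complexity of Nonconvex Sparsified Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Agnostic Sparsified Training (MAST) describes dropout and sparse training as the minimization of $\mathbb E f(\mathbf Sx)$, where the sketch $\mathbf S$ keeps each coordinate with probability $p$. For nonconvex $f$ with $L$-Lipschitz gradient and initial gap $\Delta$, the known SGD analysis reaches an $\varepsilon$-stationary point in $\mathcal O(L^2\Delta^2p^{-3}\varepsilon^{-4})$ steps. We determine how far this can be improved. For $\varepsilon\lesssim p^2\sqrt{L\Delta}$ and $N=L\Delta/(p\varepsilon^2)$, the optimal number of queries to $f$ is, up to universal constants,
$$\frac Np\Big(1+\min\big\{\sqrt N,\ \sqrt{1-p}\,N\big\}\Big).$$
The lower bound holds for all randomized algorithms, including those that choose their own masks or use none. Every fixed positive drop rate costs $\Theta((L\Delta)^{3/2}p^{-5/2}\varepsilon^{-3})$ queries, and a drop rate of order $\varepsilon^2/(L\Delta)$ is already as expensive as a drop rate of one half.

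## 1 Introduction

The MAST formulation of Demidovich et al. (2025), presented in Chapter 3 of Shulgin (2026), places the random mask inside the objective:
$$\min_{x\in\mathbb R^d}\ \big[f_{\mathcal D}(x):=\mathbb E\, f(v+\mathbf S(x-v))\big].\tag{1}$$
For Bernoulli masks and the starting point $v$, their analysis of SGD gives $\mathcal O(L^2\Delta^2p^{-3}\varepsilon^{-4})$ iterations. The order $\varepsilon^{-4}$ is described there as optimal, by reference to general stochastic optimization.

General stochastic lower bounds, however, do not apply to (1). The noise in (1) is generated by the algorithm, which can evaluate $f$ exactly at any point. It may correlate its masks, reuse a subnetwork, or query the dense model. Moreover, all sampled losses are restrictions of one smooth function. These freedoms might bring the cost close to the $L\Delta/\varepsilon^2$ queries needed without dropout. We show that they do not, unless the drop rate is extremely small.

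### 1.1 Contributions

- **A lower bound for all algorithms.** Theorem 1 covers every keep probability $p$ and arbitrary adaptive queries.
- **A matching upper bound.** Theorem 2 attains it with a standard variance-reduced estimator, without assuming bounded variance.
- **Three regimes.** Together the theorems give Table 1, with no logarithmic gaps.

| Drop rate $q=1-p$ | Optimal number of queries |
|---|---|
| $q\le N^{-2}$ | $\Theta(L\Delta\,\varepsilon^{-2})$ |
| $N^{-2}\le q\le N^{-1}$ | $\Theta(\sqrt q\,L^2\Delta^2\varepsilon^{-4})$ |
| $q\ge N^{-1}$ | $\Theta((L\Delta)^{3/2}p^{-5/2}\varepsilon^{-3})$ |

**Table 1:** Complexity of (1) for $\varepsilon\le cp^2\sqrt{L\Delta}$. The SGD guarantee is $\mathcal O(N^2/p)$ in every row.

### 1.2 Related work

**Lower bounds.** Carmon et al. (2020) proved the $\Omega(L\Delta/\varepsilon^2)$ bound for exact gradients using a chain of hidden directions. Arjevani et al. (2023) obtained $\Omega(\varepsilon^{-3})$ for stochastic oracles under mean-squared smoothness. We use a chain of this kind and a version of their smooth progress indicator.

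The closest work is Peng et al. (2026), who prove the tight bound for finite sums with individually smooth components. They hide each direction in a table of weakly biased signs, and they note a concurrent use of such signs by Jin (2026). We use this device too. In all these models the components can be designed separately. Here they must arise from one smooth function through the prescribed masks, and this constraint determines the dependence on $p$ and $1-p$. We know of no earlier lower bound specific to the nonconvex problem (1).

**Variance reduction.** Our method uses the recursive estimator of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018), analyzed as in PAGE (Li et al., 2021). Shulgin (2026, Appendix C) studies a sketched PAGE under a uniform variance bound. The only new part of our upper bound is the control of the variance along the trajectory.

## 2 Problem and assumptions

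After a translation we may take $v=0$. Let $\mathbf S=\mathrm{Diag}(\xi)/p$, where $\xi$ has independent Bernoulli$(p)$ entries and $p\in(0,1]$.

**Assumption 1.** The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $f(0)-f^{\inf}\le\Delta$, where $f^{\inf}=\inf f$.

An algorithm knows $d,L,\Delta,p,\varepsilon$. It adaptively chooses points $x\in\mathbb R^d$, receives $(f(x),\nabla f(x))$, and outputs any point $\hat x$. It may be randomized. Its goal is $\mathbb E\|\nabla f_{\mathcal D}(\hat x)\|^2\le\varepsilon^2$. We write
$$q:=1-p,\qquad N:=\frac{L\Delta}{p\varepsilon^2},\qquad \nu:=\min\{N,\ qN^2\}.$$
Throughout, $c$ and $C$ denote positive universal constants, $\circ$ is the entrywise product, and $\mathbf 1$ is the all-ones vector.

## 3 Main results

**Theorem 1 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $p\in(0,1]$ and $0<\varepsilon\le cp^2\sqrt{L\Delta}$. In some dimension $d\le CN^{11}$, for every algorithm making at most*
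$$c\,\frac Np\,(1+\sqrt\nu)$$
*queries, there is an $f$ satisfying Assumption 1 such that $\|\nabla f_{\mathcal D}(\hat x)\|\ge2\varepsilon$ with probability at least $1/2$. This remains true if each query reveals the germ of $f$ at the query point, and hence all derivatives that exist there.*

For the upper bound, let $G_{\mathbf S}(x):=\mathbf S\nabla f(\mathbf Sx)$, which costs one query.

> **Algorithm 1.** Set $x^0=0$, $\gamma=p/(2L)$, $T=\lceil8N\rceil$, $E=\max\{1,\lceil\sqrt\nu\rceil\}$, $B=1+\lceil1312\nu/p\rceil$ and $b=\lceil E/p\rceil$. For $t=0,\dots,T-1$:
>
> 1. If $E$ divides $t$, let $g^t$ be the average of $G_{\mathbf S}(x^t)$ over $B$ fresh sketches.
> 2. Otherwise, let $g^t$ be $g^{t-1}$ plus the average of $G_{\mathbf S}(x^t)-G_{\mathbf S}(x^{t-1})$ over $b$ fresh sketches.
> 3. Set $x^{t+1}=x^t-\gamma g^t$.
>
> Output $\hat x$ uniformly from $x^0,\dots,x^{T-1}$.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold and let $N\ge1$. Algorithm 1 makes at most $C\frac Np(1+\sqrt\nu)$ queries and satisfies $\mathbb E\|\nabla f_{\mathcal D}(\hat x)\|^2\le\varepsilon^2$.*

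**Comparison to SGD.** For $q\ge1/N$, the guarantee $N^2/p$ can be improved by exactly a factor of order $\sqrt N$. Algorithm 1 uses only independent masks. Thus designed masks, dense queries and higher derivatives gain at most a constant factor in the worst case.

**Light dropout.** For $1/N\le q\le1/2$, the complexity does not depend on $q$. To recover the cost of training without dropout, one needs $q\lesssim\varepsilon^4/(L\Delta)^2$.

**The smoothness assumption.** The SGD analysis in Shulgin (2026) needs only the quadratic upper bound on $f$, while the PAGE analysis there uses a Lipschitz gradient. Theorem 1 applies to both classes. Theorem 2 needs the Lipschitz gradient.

## 4 The hard instance

### 4.1 Proof outline

The instance is a chain of $K$ links. Link $j$ hides a sign vector $u_j\in\{\pm1\}^m$, and the gradient of $f_{\mathcal D}$ stays large until the last link is learned. Three mechanisms make each link expensive.

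**Masks act as seeds.** The mask pattern on a block $z$ selects a noisy copy of $u_j$ with bias $\delta$. A query sees at most one copy, even though the algorithm decides which. A weak potential moves $z$ to a place where the masks produce many patterns. For small $q$ this place is at distance about $q^{-1/2}$, and the cost of reaching it creates the middle row of Table 1.

**Dense queries see nothing.** The signs are read through a function that vanishes on dense inputs. A query therefore exposes at most $3pm$ noisy signs. This function also amplifies the averaged gradient by $p^{-1/2}$.

**Signal and verification are separated.** If progress were tested on the coordinates that carry the signal, an algorithm could learn only $pm$ signs per link and traverse the chain inside one subnetwork. We instead let the signal act on *sensor* coordinates, and copy each sensor to a large group of *store* coordinates. Progress is tested on the stores, where a typical mask sees every sign. Each link then costs order $1/(p\delta^2)$ queries.

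### 4.2 Construction

Let $n$ be an integer larger than a universal constant, with $p\ge n^{-1/5}$. Set
$$\delta:=\max\{1,\min\{n,qn^2\}\}^{-1/2},\qquad K:=\lceil n\delta\rceil+1,\qquad m:=n^5,\qquad \mu:=pm.$$
If $p<1/2$, then $\delta=n^{-1/2}\le p$. Hence in all cases
$$n^{-1/2}\le\delta\le\min\{1,2p\},\qquad 1\le n\delta^2\le K\delta\le3n\delta^2.\tag{2}$$

Write $\bar\varphi(x):=\mathbb E\,\varphi(\xi\circ x)$, so that $f_{\mathcal D}(x)=\bar f(x/p)$. Call a $C^\infty$ function *tame* if its value, its gradient norm and the operator norm of its Hessian are bounded by a universal constant.

**Profiles.** Fix nondecreasing $C^\infty$ functions $\Gamma,\psi,\Phi$ on $\mathbb R$ as follows.

- $\Gamma=0$ on $(-\infty,1]$, $\Gamma=1$ on $[2,\infty)$, and $0<\Gamma<1$ in between.
- $\psi=0$ on $(-\infty,1]$, $\psi'\le1$ everywhere, $\psi'=1$ on $[2,14]$, and $\psi$ is constant on $[15,\infty)$.
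- $\Phi(t)=t$ for $t\ge-9$, $\Phi$ is constant on $(-\infty,-10]$, and $\Phi\ge-10$.

Then $0\le\psi\le14$ and $\psi_0:=\psi(3)+5\in[6,7]$. Let $V(t):=\frac12\mathrm{dist}(t,[3,13])^2$. For $w,a\in\mathbb R^m$, with $t_i=\sqrt\mu\,w_i$, define
$$\rho(w):=\frac1\mu\sum_i\Gamma(1+t_i)^2,\qquad R_a(w):=\big[1-\Gamma(\rho(w)-1)\big]\frac1\mu\sum_ia_i\psi(t_i),$$
$$W(w):=\Phi\Big(\frac1\mu\sum_i\big(V(t_i)-V(0)\big)\Big).$$
The reader $R_a$ is linear in $a$ and vanishes when $\rho\ge3$. When $\rho\le3$, at most $3\mu$ indices have $t_i\ge1$. Thus $|R_a|\le42\|a\|_\infty$.

**Seeds.** The following lemma supplies the block $z$.

**Lemma 1.** *Suppose $qn^2>1$. There are $k\le n^2$, a set $\mathcal S\subset\{0,1\}^k$, and functions $P$ and $\beta_s$ $(s\in\mathcal S)$ on $\mathbb R^k$ with the following properties.*

*(a) The $\beta_s$ are nonnegative and tame, with pairwise disjoint supports. The function $P$ is $C$-smooth and $P(0)-\inf P\le CK\delta$.*

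*(b) Let $|g_s|\le42$ for all $s$, and let $|\sum_{s\in A}g_s|\le43n^2\delta$ whenever $|A|\le n^2$. If $\|\nabla(\bar P+\sum_sg_s\bar\beta_s)(z)\|\le\delta$, then $\sum_s\bar\beta_s(z)=1$ and $\max_s\bar\beta_s(z)\le C/n^2$.*

If $qn^2\le1$, then $\delta=1$. In that case we omit $z$ and use a single seed with $\beta_s\equiv1$ and $P\equiv0$.

**The function.** Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm1\}^m$. Given these, draw independent signs $\zeta^s_{j,i}$ with mean $\delta u_{j,i}$, for all $s\in\mathcal S$, $j\le K$ and $i\le m$.

A point $x$ consists of $z$, sensor blocks $w_j\in\mathbb R^m$, and store blocks $y_{j,i}\in\mathbb R^m$. Put $\eta:=1/84$, $\tau_0:=2$, and
$$r_{j,i}:=R_{\mathbf 1}(\sqrt m\,y_{j,i})\in[0,42],\qquad \tau_j:=\frac1m\sum_iu_{j,i}r_{j,i},$$
$$\Theta_j:=\Gamma(\tau_{j-1})\Big[1-\Gamma\Big(1+\sum_{l\ge j}\Gamma(2\tau_l)^2\Big)\Big],$$
$$U_j:=W(w_j)+\frac1m\sum_iW(\sqrt m\,y_{j,i})-\eta\Big[R_{r_j}(w_j)-\frac{\psi_0}m\sum_ir_{j,i}\Big].$$
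The term $U_j$ couples sensors to stores and involves no hidden signs. Finally, define
$$H:=\sum_{j=1}^K\Big[U_j-\Gamma(\tau_{j-1})\big(R_{u_j}(w_j)+42\big)\Big],$$
$$f:=P(z)+\delta H+\sum_{j=1}^K\Theta_j\Big[\delta R_{u_j}(w_j)-\sum_s\beta_s(z)R_{\zeta_j^s}(w_j)\Big].\tag{3}$$
We measure the progress of an unmasked point by
$$\tau_j^*(x):=\frac1{m^2}\sum_{i,l}u_{j,i}\,\psi\big(\sqrt{\mu m}\,y_{j,i,l}\big).$$

### 4.3 Properties and proof of Theorem 1

**Lemma 2 (Regularity).** *For all signs, $f$ is $C_1$-smooth and $f(0)-\inf f\le C_2n\delta^2$, where $C_1$ and $C_2$ are universal.*

**Lemma 3 (Large gradient).** *With probability at least $3/4$ over the signs, every $x$ with $\tau_K^*(x)\le3$ satisfies $\|\nabla\bar f(x)\|\ge\delta\sqrt p/500$.*

**Lemma 4 (Slow progress).** *Let $M:=1+\lfloor10^{-5}/(p\delta^2)\rfloor$. The output of any algorithm making at most $(K-1)M$ germ queries to $f$ satisfies $\tau_K^*\le3$ with probability at least $3/4$.*

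*Proof of Theorem 1.* Take $n:=\lfloor N/(10^6C_1C_2)\rfloor$. The condition on $\varepsilon$ says $N\ge c^{-2}p^{-5}$. For small $c$, the integer $n$ is therefore large and $p\ge n^{-1/5}$. Define
$$\lambda:=\frac{1000C_1\sqrt p\,\varepsilon}{L\delta},\qquad f^\sharp(x):=\frac{L\lambda^2}{C_1}f(x/\lambda).$$
By Lemma 2, $f^\sharp$ is $L$-smooth, and its gap is at most $10^6C_1C_2\,p\varepsilon^2n/L\le\Delta$.

A query to $f^\sharp$ is a query to $f$. Apply Lemmas 3 and 4 to the rescaled output $\hat x/(p\lambda)$. With probability at least $1/2$,
$$\|\nabla f^\sharp_{\mathcal D}(\hat x)\|=\frac{L\lambda}{C_1p}\Big\|\nabla\bar f\Big(\frac{\hat x}{p\lambda}\Big)\Big\|\ge2\varepsilon.$$
By averaging, the same holds for some fixed choice of signs. The number of queries allowed is
$$(K-1)M\ge\frac{10^{-5}n}{p\delta}\ge c\,\frac Np(1+\sqrt\nu).$$
The dimension is at most $n^2+K(m+m^2)\le CN^{11}$. ∎

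## 5 Conclusion and future work

For small $\varepsilon$, the complexity of nonconvex MAST with Bernoulli masks is now determined up to constants in $L$, $\Delta$, $\varepsilon$ and $p$. Variance reduction improves the SGD guarantee, and no other use of the oracle improves it further.

Three questions remain. Theorem 1 does not cover the coarse accuracies $p^2\sqrt{L\Delta}\lesssim\varepsilon\lesssim\sqrt{L\Delta}$. We have not determined the complexity when only the quadratic upper bound on $f$ is assumed. Finally, the hard instance is high-dimensional and is not the loss of a standard network, so additional structure may permit faster methods.

## Appendix A: Proofs for the lower bound

### A.1 Basic facts

**Fact 1.** *If $\varphi_1,\varphi_2,\dots$ are finitely many tame functions of disjoint sets of variables, then $1-\Gamma(1+\sum_l\varphi_l^2)$ is tame, with a bound independent of their number.*

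*Proof.* The function $Z=\sum_l\varphi_l^2$ satisfies $\|\nabla Z\|^2\le CZ$, and its Hessian is block diagonal with bounded blocks. The derivatives of $\Gamma$ at $1+Z$ vanish when $Z\ge1$. ∎

**Fact 2.** *Let $(g_s)$ be vectors in a normed space with $\|\sum_{s\in A}g_s\|\le n^2b$ whenever $|A|\le n^2$. If $|\alpha_s|\le D/n^2$ and $\sum_s|\alpha_s|\le D$, then $\|\sum_s\alpha_sg_s\|\le2Db$.*

*Proof.* The positive and negative parts of $\alpha/D$ lie in the polytope $\{0\le\alpha_s\le n^{-2},\ \sum_s\alpha_s\le1\}$. Its vertices are the vectors $n^{-2}\mathbf 1_A$ with $|A|\le n^2$. ∎

### A.2 Proof of Lemma 1

In both cases below, $\pi:=\Pr(\xi\in\mathcal S)$ and $A_0$ is a large universal constant. We show that the hypothesis of (b) forces $z$ so close to $\mathbf 1$ that $\beta_s(\xi\circ z)=\pi^{-1}\mathbb 1\{\xi=s\}$. This gives $\bar\beta_s(z)=\Pr(\xi=s)/\pi$, and these numbers sum to one.

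**Case 1: $q\ge n^{-1/3}$.** Let $k:=\lceil4\ln n/(pq)\rceil$, and let $\mathcal S$ consist of the vectors with at least $pk/2$ ones. Chebyshev's inequality gives $\pi\ge1/2$. Define
$$\beta_s(z):=\frac1\pi\Big[1-\Gamma\Big(1+\sum_l\Gamma(8|z_l-s_l|)^2\Big)\Big],\qquad P(z):=\frac{A_0\delta}{2p}\|z-\mathbf 1\|^2.$$
By Fact 1, $\beta_s$ is tame. It equals $1/\pi$ when $\|z-s\|_\infty\le1/8$ and vanishes when $\|z-s\|_\infty\ge1/4$.

By (2), $P$ is $2A_0$-smooth. Since $p^2q\ge n^{-2/5}/4$, we have $k/p\le Cn^{2/5}\ln n\le C\sqrt n\le CK$. This proves (a).

For any $z$, the point $\xi\circ z$ can lie in the support of $\beta_s$ only if $\xi$ keeps every coordinate where $s_l=1$. This event has probability at most
$$p^{pk/2}\le e^{-qpk/2}\le n^{-2}.\tag{4}$$
Hence $|\partial_l\bar\beta_s|\le C/n^2$. Disjointness of the supports gives $\sum_s|\partial_l\bar\beta_s|\le C$. Fact 2 now yields $|\sum_sg_s\partial_l\bar\beta_s|\le C\delta$, with $C$ independent of $A_0$.

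On the other hand, $\partial_l\bar P(z)=A_0\delta(z_l-1)$. For large $A_0$, the hypothesis of (b) therefore implies $\|z-\mathbf 1\|_\infty\le1/8$. Then $\|\xi\circ z-\xi\|_\infty\le1/8$, as required, and $\bar\beta_s(z)\le2/n^2$ by (4).

**Case 2: $n^{-2}<q<n^{-1/3}$.** Let $k:=\lceil1/q\rceil$, and let $\mathcal S$ consist of the vectors with exactly six zeros. Then $p^k\ge1/8$ and $\pi=\binom k6q^6p^{k-6}\ge c$. Also $\Pr(\xi=s)\le q^6\le n^{-2}$.

Fix a smooth nondecreasing $\phi$ with $\phi(t)=t$ on $[0,9]$ that is constant on $[10,\infty)$. Define
$$\beta_s(z):=\frac{1-\Gamma(64\|z-s\|^2)}\pi,\qquad P(z):=A_0\,\phi(\|z-\mathbf 1\|^2)+A_0\delta\sqrt{1+\|z-\mathbf 1\|^2}.$$
The function $\beta_s$ is tame, equals $1/\pi$ within distance $1/8$ of $s$, and vanishes beyond distance $1/4$. The function $P$ is $C$-smooth, and $P(0)-\inf P\le C(1+\delta\sqrt k)$. Since $K\ge n\delta\ge q^{-1/2}$ and $K\delta\ge1$, part (a) follows.

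Put $Q:=\sum_sg_s\beta_s$, so that $\|\nabla Q\|\le C_0$ for a universal $C_0$. Let $h:=z-\mathbf 1$ and $\kappa:=\|\xi\circ h\|$. The derivative of $\bar P+\bar Q$ along $h$ is
$$\mathbb E\langle\nabla(P+Q)(\xi\circ z),\ \xi\circ h\rangle.$$
Since $\langle\xi\circ z-\mathbf 1,\xi\circ h\rangle=\kappa^2$, both terms of $P$ contribute nonnegatively for every mask.

If $\nabla Q(\xi\circ z)\ne0$, then $\kappa>1/8$ and $\|\xi\circ z-\mathbf 1\|\le\sqrt6+1/4<3$. For such masks, $Q$ contributes at least $-8C_0\kappa^2$, while the first term of $P$ contributes $2A_0\kappa^2$. Their sum is nonnegative if $A_0\ge4C_0$.

Keeping only the second term of $P$ and the mask $\xi=\mathbf 1$, we obtain
$$\delta\|h\|\ge\frac{A_0\delta\|h\|^2}{8\sqrt{1+\|h\|^2}}.$$
For $A_0\ge72$ this gives $\|h\|\le1/8$, which proves (b). ∎

### A.3 Proof of Lemma 2

**Step 1) Readers.** We have $\|\nabla\rho\|^2\le C\rho$, and $\nabla^2\rho$ is diagonal and bounded. So the cutoff $1-\Gamma(\rho-1)$ is tame.

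Let $\|a\|_\infty\le1$. On $\{\rho\le3\}$, the sum $\mu^{-1}\sum_ia_i\psi(t_i)$ is bounded by $42$, has squared gradient norm at most $3$, and has Hessian $\mathrm{Diag}(a_i\psi''(t_i))$. Hence $R_a$ is tame.

It follows that $\|\nabla r_{j,i}\|\le C\sqrt m$ and $\|\nabla^2r_{j,i}\|\le Cm$. The $r_{j,i}$ depend on disjoint variables, so $\tau_j$ and $m^{-1}\sum_ir_{j,i}$ are tame. By Fact 1, so is $\Theta_j$.

**Step 2) The terms $U_j$.** The summands $\mu^{-1}r_{j,i}\psi(\sqrt\mu\,w_{j,i})$ depend on disjoint variables. Each has Hessian norm at most $C(1+m/\mu)\le C/p$ and squared gradient norm at most $Cm/\mu^2$. On $\{\rho\le3\}$, at most $3\mu$ of them have a nonzero value or gradient. Thus $R_{r_j}(w_j)$ is bounded, has gradient norm at most $C/\sqrt p$, and is $(C/p)$-smooth.

The argument of $\Phi$ in $W$ is $1$-smooth, with squared gradient norm $\frac2\mu\sum_iV(t_i)$. Where $\Phi''\ne0$, this argument is negative, so $\frac2\mu\sum_iV(t_i)\le2V(0)/p=9/p$. Hence $W$ is $(C/p)$-smooth, and so is $U_j$.

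**Step 3) Summing over links.** The $U_j$ depend on disjoint variables. So do the tame terms $\Gamma(\tau_{j-1})(R_{u_j}(w_j)+42)$. Therefore $\delta H$ is $C$-smooth, because $\delta\le2p$.

If $\Theta_{j'}\ne0$ and $j'>j$, then $\Gamma(2\tau_{j'-1})=1$, which forces $\Theta_j=0$. Wherever $\Theta_j$ vanishes, all its derivatives vanish too. At each point, then, at most one link and one seed contribute to the last sum in (3), and this sum is tame.

Finally, each summand of $H$ is at least $-C$ and is nonpositive at $0$. Thus $f(0)-\inf f\le C(K\delta+1)\le C_2n\delta^2$. ∎

### A.4 Proof of Lemma 3

**Step 1) Typical signs.** With probability at least $3/4$, for all $j$ and all $A\subset\mathcal S$ with $|A|\le n^2$,
$$\Big|\sum_iu_{j,i}\Big|\le\frac m7,\qquad\Big\|\sum_{s\in A}(\zeta_j^s-\delta u_j)\Big\|_1\le2nm.\tag{5}$$
The first bound is Hoeffding's inequality. For the second, fix $j$, $A$ and a test vector in $\{\pm1\}^m$. By Hoeffding's inequality, the inner product with the test vector exceeds $2nm$ with probability at most $e^{-2m}$. There are at most $K2^me^{2n^4}$ choices, and $m=n^5$.

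Assume (5). Fix $x$ with $\tau_K^*(x)\le3$. We may assume $\|\nabla\bar f(x)\|\le\delta$, since otherwise there is nothing to prove.

**Step 2) The noise averages out.** The mask on $z$ is independent of the other masks. Up to terms independent of $z$, we therefore have
$$\bar f=\bar P+\sum_sg_s\bar\beta_s,\qquad g_s:=-\overline{\textstyle\sum_j\Theta_jR_{\zeta_j^s}(w_j)}.$$
Since $\sum_j\Theta_j\le1$, we have $|g_s|\le42$. By (5) and the linearity of $R_a$ in $a$, for $|A|\le n^2$,
$$\Big|\sum_{s\in A}g_s\Big|\le42n^2\delta+\frac{28n}p\le43n^2\delta,$$
because $pn\delta\ge n^{3/10}$. So Lemma 1(b) applies.

Put $e_j:=\sum_s\bar\beta_s(z)(\zeta_j^s-\delta u_j)$. Fact 2 and (5) give $\|e_j\|_1\le Cm/n$. (With a single seed, $e_j=0$.) For this fixed $z$, as a function of the remaining variables,
$$\bar f=\text{const}+\delta\bar H-\overline{\textstyle\sum_l\Theta_lR_{e_l}(w_l)}.\tag{6}$$

**Step 3) A descent direction.** Let $j\ge1$ be the first index with $\tau_j^*(x)\le3$. We drop this index from $u$, $w$, $y$ and $r$. Write $t_i=\sqrt\mu\,w_i$ and $t_{il}=\sqrt{\mu m}\,y_{i,l}$, and give both coordinates the label $u_i$.

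Call a value $t$ *finished* if its label is $+1$ and $t>13$, or if its label is $-1$ and $t<3$. For a value $t$ with label $u_i$:

- $u_i(\psi(t)-\psi_0)\ge5$ if $t$ is finished, and $u_i(\psi(t)-\psi_0)\ge-8$ always;
- $u_iV'(t)=-|V'(t)|$ if $t$ is unfinished;
- $\psi'(t)+\min\{|V'(t)|,1\}\ge1$ always.

Let $I$ be the set of unfinished sensors. Let $J$ be the set of unfinished store coordinates $(i,l)$ with $i\notin I$. Put $\theta:=|I|/m+|J|/m^2$. The first property and (5) give $\tau_j^*(x)\ge5-13\theta-1$. Hence $\theta\ge1/13$.

Define $h$ to be $u_i/\sqrt\mu$ on the sensors in $I$, to be $u_i/\sqrt{\mu m}$ on the stores in $J$, and to be zero elsewhere. Then $\|h\|^2\le2/p$.

**Step 4) The derivative of $\bar H$.** Let $D:=\langle\nabla H(\xi\circ x),\xi\circ h\rangle$, so that $\mathbb ED=\langle\nabla\bar H(x),h\rangle$. Let $\mathcal E$ be the event that every block of links $j-1$ and $j$ keeps at most $2\mu$ coordinates, and that $\tau_{j-1}(\xi\circ x)\ge2$.

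For $j>1$, without its cutoffs, $\tau_{j-1}(\xi\circ x)$ has mean $\tau_{j-1}^*(x)>3$ and variance at most $196/(pm^2)$. The Chernoff and Chebyshev inequalities give
$$\Pr(\mathcal E^c)\le2(m+1)e^{-\mu/3}+\frac{196}{pm^2}\le\frac1n.$$

On $\mathcal E$, the density cutoffs of link $j$ equal one and have zero derivative. Moreover, $\Phi'=1$ in each $W$ of link $j$, and $\Gamma(\tau_{j-1})=1$. The derivative of $\tau_j$ along $\xi\circ h$ is nonnegative, so link $j+1$ contributes nonpositively. Writing $\xi_i$ and $\xi_{il}$ for the masks of link $j$, we get on $\mathcal E$
$$D\le-\frac1\mu\sum_{i\in I}\xi_i\Big[(1+\eta u_ir_i)\psi'(t_i)+|V'(t_i)|\Big]-\frac1{m\mu}\sum_{(i,l)\in J}\xi_{il}\Big[\eta u_i\Big(\frac{\xi_i\psi(t_i)}p-\psi_0\Big)\psi'(t_{il})+|V'(t_{il})|\Big].$$

The first bracket is at least $1/2$, because $\eta r_i\le1/2$. Let $X$ be the right-hand side with that bracket replaced by $1/2$, and with $|V'(t_{il})|$ replaced by $\min\{|V'(t_{il})|,1\}$. Then $D\le X$ on $\mathcal E$, and $|X|\le C/p^2$ always. Every sensor that appears in the second sum is finished, so independence of the masks gives
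$$\mathbb EX\le-\frac{|I|}{2m}-\frac{5\eta|J|}{m^2}\le-5\eta\theta\le-\frac5{1092}.$$

Outside $\mathcal E$, the $W$ terms still contribute nonpositively. The other terms involving link $j$ have gradient norm at most $C/\sqrt p$, so $D\le C/p$. Therefore
$$\mathbb ED\le-\frac5{1092}+\frac C{p^2n}\le-\frac5{1092}+Cn^{-3/5}.$$

**Step 5) The error term.** The sum $\mu^{-1}\sum_ie_{l,i}\psi(\sqrt\mu\,w_{l,i})$ and its derivative along $\xi\circ h$ are both at most $14\|e_l\|_1/\mu\le C/(pn)$ in absolute value. The density cutoff and $\Theta_l$ are tame, and at most one $l$ contributes at any point. So the derivative of the last term in (6) along $h$ has absolute value at most $Cp^{-3/2}/n\le C\delta n^{-1/5}$.

For large $n$ we conclude that $\langle\nabla\bar f(x),h\rangle\le-\delta/300$. Dividing by $\|h\|\le\sqrt{2/p}$ proves the lemma. ∎

### A.5 Proof of Lemma 4

**Step 1) Truncated functions.** Let $f^{(j)}$ be obtained from (3) by replacing $\tau_l$ with $0$ for all $l\ge j$. If $\tau_l(x)<1/2$ for all $l\ge j$, then $f=f^{(j)}$ near $x$.

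In $f^{(j)}$ we have $\Theta_j=\Gamma(\tau_{j-1})$, so the two occurrences of $R_{u_j}$ cancel. Hence $f^{(j)}$ does not depend on the signs of later links. It depends on the signs of link $j$ only through
$$\Gamma(\tau_{j-1})\sum_s\beta_s(z)R_{\zeta_j^s}(w_j).$$
The germ of this term at $x$ involves at most one seed $s$. It involves only the entries $\zeta_{j,i}^s$ with $\sqrt\mu\,w_{j,i}\ge1$, and none if $\rho(w_j)>3$. So a query reads at most $3\mu$ entries, whose positions are determined by the query.

**Step 2) A simulated run.** Fix the algorithm's randomness. Split its queries into $K-1$ stages of $M$ queries each, and answer those of stage $j$ using $f^{(j)}$. Let $x$ be a query of stage $j$. We claim that
$$\Pr(\tau_l(x)\ge1/2)\le e^{-2\cdot10^{-5}m}\qquad\text{for all }l\ge j.\tag{7}$$

If $u_l$ is independent of $x$, then Hoeffding's inequality and $r_{l,i}\in[0,42]$ bound this probability by $e^{-m/14112}\le e^{-7\cdot10^{-5}m}$. This covers $l>j$.

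For $l=j$, condition on the signs of the earlier links. The point $x$ is then a function of at most $3\mu(M-1)$ distinct entries of the table $\zeta_j$, read adaptively. Let $\Pr_0$ be the law under which the entries are uniform and independent of $u_j$. The likelihood ratio of $u_j$ together with the entries read is
$$Z=\prod_{(s,i)\text{ read}}\big(1+\delta u_{j,i}\zeta^s_{j,i}\big).$$
Under $\Pr_0$, each factor has conditional second moment $1+\delta^2$. Therefore
$$\mathbb E_0Z^2\le e^{3\mu(M-1)\delta^2}\le e^{3\cdot10^{-5}m}.$$
Under $\Pr_0$, the point $x$ is independent of $u_j$. The Cauchy–Schwarz inequality gives
$$\Pr(\tau_j(x)\ge1/2)\le\big(\mathbb E_0Z^2\cdot e^{-7\cdot10^{-5}m}\big)^{1/2},$$
which proves (7).

**Step 3) Union bound.** There are at most $K^2M\le Cn^4$ events in (7). If none occurs, Step 1 and induction over the queries show that the simulated and true runs coincide.

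The simulated output is independent of $u_K$. By Hoeffding's inequality, it has $\tau_K^*>3$ with probability at most $e^{-9m/392}$. For large $n$, the total failure probability is below $1/4$. ∎

## Appendix B: Proof of Theorem 2

**Step 1) Smoothness and variance.** We have $\mathbb E\mathbf S=\mathbf I$, $\mathbb E\mathbf S^2=\mathbf I/p$ and $\|\mathbf S\|\le1/p$. Hence $f_{\mathcal D}$ is $(L/p)$-smooth, $\mathbb EG_{\mathbf S}=\nabla f_{\mathcal D}$, and
$$\mathbb E\|G_{\mathbf S}(x)-G_{\mathbf S}(x')\|^2\le L^2p^{-3}\|x-x'\|^2.$$

Let $\sigma^2(x):=\mathbb E\|G_{\mathbf S}(x)-\nabla f_{\mathcal D}(x)\|^2$. The inequality $\|\nabla f\|^2\le2L(f-f^{\inf})$ gives
$$\sigma^2(x)\le2Lp^{-2}\big(f_{\mathcal D}(x)-f^{\inf}\big).\tag{8}$$
For a second bound, write
$$G_{\mathbf S}(x)-\nabla f(x)=\mathbf S\big(\nabla f(\mathbf Sx)-\nabla f(x)\big)+(\mathbf S-\mathbf I)\nabla f(x).$$
Since $\mathbb E(\mathbf S-\mathbf I)^2=(q/p)\mathbf I$ and $\|\nabla f(x)\|^2\le4L\Delta+2L^2\|x\|^2$, we obtain
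$$\sigma^2(x)\le\frac qp\Big(\frac{6L^2\|x\|^2}{p^2}+8L\Delta\Big).\tag{9}$$

**Step 2) Induction hypothesis.** We prove for all $t\le T$ that
$$\mathbb E\big[f_{\mathcal D}(x^t)-f^{\inf}\big]+\frac\gamma2\sum_{i<t}\mathbb E\|\nabla f_{\mathcal D}(x^i)\|^2+\frac\gamma8\sum_{i<t}\mathbb E\|g^i\|^2\le\Delta+\frac{\gamma t\varepsilon^2}4.\tag{10}$$
This holds for $t=0$. The right-hand side is at most $3\Delta$, because $\gamma\varepsilon^2=\Delta/(2N)$ and $T\le9N$.

If (10) holds at $t$, then
$$\mathbb E\|x^t\|^2\le t\gamma^2\sum_{i<t}\mathbb E\|g^i\|^2\le\frac{108p^2N^2\varepsilon^2}{L^2}.$$
Now (8) bounds $\mathbb E\sigma^2(x^t)$ by $6N\varepsilon^2/p$, and (9) bounds it by $656qN^2\varepsilon^2/p$. Thus
$$\mathbb E\sigma^2(x^t)\le B\varepsilon^2/2.\tag{11}$$

**Step 3) Induction step.** Suppose (10) holds at all times before $t$. For $i<t$, let $e^i:=g^i-\nabla f_{\mathcal D}(x^i)$, and let $i_0$ be the last multiple of $E$ not exceeding $i$. Within an epoch, the increments of $e^i$ are martingale differences. By (11) and $L^2\gamma^2/(p^3b)\le1/(4E)$,
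$$\mathbb E\|e^i\|^2\le\frac{\varepsilon^2}2+\frac1{4E}\sum_{l=i_0}^{i-1}\mathbb E\|g^l\|^2.$$
Summing over $i<t$ gives
$$\sum_{i<t}\mathbb E\|e^i\|^2\le\frac{t\varepsilon^2}2+\frac14\sum_{i<t}\mathbb E\|g^i\|^2.$$
Since $f_{\mathcal D}$ is $1/(2\gamma)$-smooth,
$$f_{\mathcal D}(x^{i+1})\le f_{\mathcal D}(x^i)-\frac\gamma2\|\nabla f_{\mathcal D}(x^i)\|^2-\frac\gamma4\|g^i\|^2+\frac\gamma2\|e^i\|^2.$$
Summing this inequality and taking expectations proves (10) at $t$.

**Step 4) Accuracy and cost.** At $t=T$, inequality (10) gives
$$\mathbb E\|\nabla f_{\mathcal D}(\hat x)\|^2\le\frac{2\Delta}{\gamma T}+\frac{\varepsilon^2}2\le\varepsilon^2.$$
The number of queries is at most $(T/E+1)B+2Tb$. Since $\nu\le N$, this is at most $C\frac Np(1+\sqrt\nu)$. ∎
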